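# What Is a Description Worth in the Long Run? A Short Proof of the Effective Sample Size of Unreliable Task Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Jiang, and Kong (2026) measure a task description by its effective sample size (ESS), the number of demonstrations it can replace in Bayesian linear regression. Their main theorem determines the ESS of a description that may be irrelevant. Its large-sample part has a six-part proof that tracks a mixture posterior and uses higher inverse-Wishart moments. We prove the full theorem with neither. Rearranging the normal equations gives an exact formula for the error that side information removes. We apply this formula twice, to the description and to one more demonstration, and the limiting ESS is the ratio of the two results. The same argument covers reliable and partial descriptions, descriptions whose relevance varies by coordinate, and non-Gaussian isotropic inputs.

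## 1 Introduction

In in-context learning, a model can find out about its task from worked examples or from a description. If the model is viewed as a Bayesian predictor (Xie et al., 2022), the examples are data and the description changes the prior. Nguyen et al. (2026) put the two on one scale by asking how many additional demonstrations lower the error as much as the description does.

Their main theorem, Proposition 2 of that paper, concerns a description that raises the prior precision from $c_0$ to $c$ but is relevant only with probability $p$. Without demonstrations, and under a vague baseline prior in dimension $d$, it is worth $p^2d$ demonstrations. After many, it is worth $p(c-c_0)$ less an explicit cost of not knowing whether it is relevant. The first statement is a short calculation. For the second, the only proof we know is the original one, which expands the errors with and without the description to order $n^{-2}$ and subtracts them. Can the difference be computed directly?

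It can, and the same computation gives the value of a demonstration. We make three contributions:

- **We treat a description and a demonstration with one lemma.** Each removes an error of order $n^{-2}$, whose coefficient is its expected squared score. The ESS tends to the ratio of the coefficients (Section 3).
- **We deduce the theorem at full strength.** The proof never computes the posterior probability of relevance after $n$ demonstrations, and it uses no Wishart formula or resolvent expansion. The only outside results are the law of large numbers, Chernoff's bound, and martingale convergence (Section 4). Appendices A.1 and A.2 contain the whole proof.
- **We obtain the other large-sample limits by substitution.** These include the known limits for reliable and partial descriptions, and two extensions (Section 5).

## 2 Problem Setup

We keep the model and notation of Nguyen et al. (2026). Vector norms are Euclidean and matrix norms are operator norms.

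**Tasks and demonstrations.** The task is $w\sim\mathcal N(0,\tau_0^2I)$ in $\mathbb R^d$. For $i\ge1$, let $y_i=w^\top x_i+\epsilon_i$, where $x_i\sim\mathcal N(0,I)$ and $\epsilon_i\sim\mathcal N(0,1)$. All inputs and noises are mutually independent, and independent of the task and the variables that generate its description. Write $D_n=\{(x_i,y_i)\}_{i\le n}$, $c_0=\tau_0^{-2}$, and

$$
W_n=\sum_{i\le n}x_ix_i^\top,\qquad b_n=\sum_{i\le n}x_iy_i,\qquad \Sigma_n=(c_0I+W_n)^{-1}.
$$

The likelihood of $D_n$ is proportional to $\exp(-\tfrac12w^\top W_nw+b_n^\top w)$. Given $D_n$ alone, the task is therefore $\mathcal N(\Sigma_nb_n,\Sigma_n)$.

**Descriptions.** Fix $0<\tau\le\tau_0$ and put $c=\tau^{-2}$. The predictor sees a description $m\sim\mathcal N(0,(\tau_0^2-\tau^2)I)$. It does not see the relevance indicator $Z\sim\mathrm{Bernoulli}(p)$, which is independent of $m$. The task satisfies

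$$
w\mid m,Z=1\sim\mathcal N(m,\tau^2I),\qquad w\mid m,Z=0\sim\mathcal N(0,\tau_0^2I),
$$

so its marginal law is $\mathcal N(0,\tau_0^2I)$, as above.

**Prediction error.** A prediction $\hat y$ at a fresh input $x$ has error $\mathbb E(\hat y-w^\top x)^2$. Since $\mathbb E[xx^\top]=I$, the Bayes-optimal errors without and with the description are

$$
R^{\rm base}(n)=\mathbb E\|w-\Sigma_nb_n\|^2=\mathbb E\operatorname{tr}\Sigma_n,\qquad
R^{\rm desc}(n)=\mathbb E\big\|w-\mathbb E[w\mid m,D_n]\big\|^2 .
$$

We extend $R^{\rm base}$ to real arguments by linear interpolation.

**Definition 1 (Predictive effective sample size).** The *crossing* $n^*$ is the least $t\ge0$ with $R^{\rm base}(t)=R^{\rm desc}(n)$. If it exists, $\mathrm{ESS}_n=n^*-n$.

## 3 The Value of Side Information

A relevant description and a demonstration change the prior in the same way: each multiplies its density by the exponential of a quadratic. The next definition covers both, and allows the quadratic to depend on a hidden variable.

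**Definition 2 (Side information).** *Side information* is an observed variable $M$, together with a hidden variable $Z$, such that:

1. $(w,M,Z)$ is independent of $(x_i,\epsilon_i)_{i\ge1}$.
2. Given $(M,Z)$, the task is Gaussian with density proportional to
$$\exp\big(-\tfrac12w^\top(c_0I+B)w+h^\top w\big),$$
where the vector $h$ and the symmetric matrix $B$ are functions of $(M,Z)$.
3. The vector $U=h-Bw$ has $\mathbb E\|U\|^2<\infty$.

Its *score* is $V=\mathbb E[U\mid M,w]$. Its error $R^M(n)$ and its ESS are defined as in Section 2, with $M$ in place of $m$.

**Lemma 1 (Error removed by side information).** For every $n\ge0$,

$$
R^{\rm base}(n)-R^M(n)=\mathbb E\big\|\mathbb E[\Sigma_nU\mid M,D_n]\big\|^2. \tag{1}
$$

As $n\to\infty$,

$$
n^2\big[R^{\rm base}(n)-R^M(n)\big]\longrightarrow\mathbb E\|V\|^2. \tag{2}
$$

The vector in (1) is the amount by which $M$ moves the posterior mean. The limit follows because $n\Sigma_n\to I$ and the demonstrations eventually determine $w$ (Appendix A.1).

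**Proposition 2 (Large-sample ESS).** For any side information, $\mathrm{ESS}_n$ exists for all large $n$, and $\mathrm{ESS}_n\to\mathbb E\|V\|^2/d$.

**One more demonstration sets the unit.** An extra demonstration $(x_0,y_0)$ is itself side information. Its score is $x_0\epsilon_0$, whose expected squared norm is $d$. Lemma 1 thus gives both the gap between the two error curves and the slope of the baseline curve. The ESS is, in the limit, the gap divided by the magnitude of the slope.

## 4 The Price of Unknown Relevance

We now state the main theorem. Put

$$
A=cm-(c-c_0)w,\qquad \pi_\infty=P(Z=1\mid m,w),\qquad C_d=\mathbb E\big[\pi_\infty(1-\pi_\infty)\|A\|^2\big].
$$

**Theorem 3 (Unreliable descriptions; Nguyen et al., 2026, Proposition 2).** Let $0<p<1$.

(i) $R^{\rm desc}(0)=\big[(1-p^2)\tau_0^2+p^2\tau^2\big]d$.

(ii) If $\tau$ is fixed and $\tau_0\to\infty$, then $\mathrm{ESS}_0\to p^2d$.

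(iii) If $\tau<\tau_0$ are fixed and $n\to\infty$, then

$$
\mathrm{ESS}_n\longrightarrow p(c-c_0)-\frac{C_d}{d}\ \in\ \big(0,\;p(c-c_0)\big).
$$

**Hiding relevance replaces $Z$ by $\pi_\infty$.** The description is side information with $U=ZA$, so its score is $\pi_\infty A$. By Proposition 2, its ESS tends to $\mathbb E[\pi_\infty^2\|A\|^2]/d$, which is visibly positive. The two terms in part (iii) come from writing $\pi_\infty^2=\pi_\infty-\pi_\infty(1-\pi_\infty)$ (Appendix A.2).

**The mixture posterior is never needed.** We average over $Z$ by the tower property before taking any limit. Table 1 shows what this removes. The simplification is in part (iii). Parts (i) and (ii) already had short proofs, and ours are essentially those of Nguyen et al.

*Table 1: The two proofs of Theorem 3(iii).*

| Step in Nguyen et al. (2026) | Here |
|---|---|
| I. Covariance of the mixture posterior | Normal equations and Pythagoras |
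| II. Limit of the scaled difference of the component means | Not needed |
| III. Limit of the posterior weights, from marginal likelihoods | Martingale convergence |
| IV. Uniform integrability, from inverse-Wishart moments up to order six | Jensen's inequality, and $n\Sigma_n\to I$ in mean square |
| V. Crossing, from a separately proved resolvent expansion and further Wishart moments | Lemma 1 again |
| VI. Rewriting the limit to show that it is positive | The same variance calculation, read backward |

## 5 Other Descriptions and Inputs

A reliable description *of $k$ coordinates* follows the model of Section 2 with $p=1$ in the first $k$ coordinates. In the others, $m_j=0$ and the task keeps its baseline prior. The case $k=d$ is a complete description.

**Proposition 4 (Reliable descriptions; Nguyen et al., 2026, Propositions 1 and 5).** Consider a reliable description of $k$ coordinates, with $\tau$ fixed.

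(i) For fixed $\tau_0$, $\mathrm{ESS}_n\to k(c-c_0)/d$ as $n\to\infty$.

(ii) If $k<d$, then $\mathrm{ESS}_0\to k$ as $\tau_0\to\infty$.

(iii) If $k=d$ and $c$ is a positive integer, then $\mathrm{ESS}_0\to c+d+1$ as $\tau_0\to\infty$.

Nguyen et al. assume Gaussian inputs, and they leave to future work a model with one relevance indicator per coordinate. Our argument handles both changes.

**Proposition 5 (Extensions).**

(i) If the triples $(m_j,Z_j,w_j)$, $j\le d$, are independent copies of the one-dimensional model, then $\mathrm{ESS}_n\to p(c-c_0)-C_1$ for every $d$.

(ii) Lemma 1 and Proposition 2, and hence all our limits as $n\to\infty$, hold when the inputs and the query are drawn independently from any distribution with $\mathbb E[xx^\top]=I$.

## 6 Related Work

**Task descriptions.** The model, Theorem 3, and Proposition 4 are due to Nguyen et al. (2026). They also reach the expression $\mathbb E[\pi_\infty^2\|A\|^2]/d$ at the end of their proof, and their Corollary 4 interprets it as the score information that the description adds to the prior. We start from the score instead.

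**Scores and Bayes risk.** Identity (1) is a relative of Tweedie's formula (Robbins, 1956; Efron, 2011) and Brown's identity (Brown, 1971), which express the posterior mean and the Bayes risk in Gaussian noise through a score. Wu and Verdú (2011) study the Bayes risk as the noise vanishes. For a fixed overparameterized design, Cheng and Barber (2026) show that the prior's Fisher information governs the small-noise training error of the Bayes estimator. Applying Brown's identity directly to our problem would compare each error with that of least squares, which brings back moments of $W_n^{-1}$. Comparing with the baseline posterior mean avoids them. The relation $V=\mathbb E[U\mid M,w]$ is the classical one between observed-data and complete-data scores, and $C_d$ is the corresponding missing information (Louis, 1982).

**Equivalent sample sizes.** Converting a risk difference of order $n^{-2}$ into a number of observations is the idea behind the deficiency of Hodges and Lehmann (1970), and our crossing step is of that kind. Definition 1 descends from the prior sample size of Reimherr et al. (2021). Neuenschwander et al. (2020) define a scalar prior's ESS as an expected ratio of prior information to Fisher information. They note that a mixture's ESS need not be the average of its components' values.

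## 7 Discussion

We asked whether the benefit of a description can be computed without expanding two error curves. One identity does this, and it also measures the benefit of a demonstration. Reliable, partial, and unreliable descriptions then differ only in the score substituted into it.

**Limitations and future work.** Martingale convergence supplies no rate, so the argument does not say how fast the ESS approaches its limit. It keeps the dimension fixed and uses Gaussian observation noise. It concerns Bayes-optimal prediction only, and has no bearing on how closely trained models attain it.

## A Proofs

### A.1 Side Information

**Standard facts.** Besides the strong law of large numbers, we use two textbook results.

- *Chernoff's bound.* Suppose that i.i.d. real variables have a finite moment generating function near zero. Then the probability that the average of $n$ of them differs from its mean by more than a fixed $\delta>0$ is exponentially small in $n$.
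- *Martingale convergence.* If $\sigma$-fields $\mathcal F_n$ increase, and $V$ is square integrable and measurable with respect to $\sigma(\bigcup_n\mathcal F_n)$, then $\mathbb E[V\mid\mathcal F_n]\to V$ in mean square (Williams, 1991, Chapters 12 and 14).

**The baseline covariance.** We first check that

$$
\mathbb E\|n\Sigma_n-I\|^2\longrightarrow0. \tag{3}
$$

The strong law gives $W_n/n\to I$, and hence $n\Sigma_n\to I$, almost surely. On the event $G_n=\{W_n\succeq nI/2\}$ we have $\|n\Sigma_n\|\le2$, so its contribution to (3) vanishes by bounded convergence. Off $G_n$, some entry of $W_n/n-I$ exceeds $1/(2d)$ in absolute value. By Chernoff's bound this has exponentially small probability. Since $\|n\Sigma_n\|\le n/c_0$ always, this contribution vanishes too.

**Proof of Lemma 1.** Write $\mathbb E_n=\mathbb E[\,\cdot\mid M,D_n]$.

*The identity.* Multiply the density in Definition 2 by the likelihood of $D_n$. This shows that, given $(M,Z,D_n)$, the task is Gaussian with a mean $\tilde w$ that solves

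$$
(\Sigma_n^{-1}+B)\,\tilde w=b_n+h .
$$

Move $B\tilde w$ to the right and multiply by $\Sigma_n$:

$$
\tilde w-\Sigma_nb_n=\Sigma_n(h-B\tilde w)=\mathbb E[\Sigma_nU\mid M,Z,D_n].
$$

Applying $\mathbb E_n$ gives $\mathbb E_nw-\Sigma_nb_n=\mathbb E_n[\Sigma_nU]$. This vector is a function of $(M,D_n)$, so it is orthogonal in $L^2$ to $w-\mathbb E_nw$. The two vectors sum to $w-\Sigma_nb_n$, and Pythagoras' theorem gives (1).

*The limit.* The data $D_n$ are a function of $w$ and of variables independent of $(w,M,Z)$. Hence $\mathbb E[U\mid M,w,D_n]=V$, so $\mathbb E_nU=\mathbb E_nV$ and

$$
n\,\mathbb E_n[\Sigma_nU]=\mathbb E_n\big[(n\Sigma_n-I)U\big]+\mathbb E_nV .
$$

By Jensen's inequality and the independence of $\Sigma_n$ and $U$, the first term has mean square at most $\mathbb E\|n\Sigma_n-I\|^2\,\mathbb E\|U\|^2$. This tends to zero by (3).

For the second term, the strong law gives $b_n/n\to w$ almost surely. Thus $V$, a function of $(M,w)$, agrees almost surely with a function of $(M,D_1,D_2,\dots)$. Martingale convergence gives $\mathbb E_nV\to V$ in mean square.

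Therefore $n\,\mathbb E_n[\Sigma_nU]\to V$ in mean square, and (2) follows from (1). ∎

**Proof of Proposition 2.** Let $(x_0,\epsilon_0)$ be a fresh input and noise, and let $y_0=w^\top x_0+\epsilon_0$. The pair $(x_0,y_0)$ is side information with a constant hidden variable and

$$
h=x_0y_0,\qquad B=x_0x_0^\top,\qquad h-Bw=x_0\epsilon_0 .
$$

Its error is $R^{\rm base}(n+1)$. Its score is $x_0\epsilon_0$, and $\mathbb E\|x_0\epsilon_0\|^2=d$. So (1) shows that $R^{\rm base}$ is nonincreasing, and (2) shows that its slope on $[n,n+1]$ is $-(d+o(1))/n^2$. For fixed real $t$, only boundedly many such intervals meet the segment between $n$ and $n+t$. Hence

$$
n^2\big[R^{\rm base}(n)-R^{\rm base}(n+t)\big]\longrightarrow td .
$$

Now let $M$ be the given side information, with score $V$, and put $L=\mathbb E\|V\|^2/d$. Subtracting the last display from (2) gives

$$
n^2\big[R^{\rm base}(n+t)-R^M(n)\big]\longrightarrow (L-t)\,d .
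$$

For each $\varepsilon>0$ and all large $n$, it follows that

$$
R^{\rm base}(n+L-\varepsilon)>R^M(n)>R^{\rm base}(n+L+\varepsilon).
$$

The baseline curve is continuous and nonincreasing, so the crossing exists and lies between these two arguments. Thus $|\mathrm{ESS}_n-L|<\varepsilon$. ∎

### A.2 Unreliable Descriptions

**Proof of Theorem 3.**

*(i) The zero-shot error.* Because $Z$ is independent of $m$, we have $\mathbb E[w\mid m]=pm$. Hence

$$
R^{\rm desc}(0)=\mathbb E\|w\|^2-\mathbb E\|pm\|^2=d\tau_0^2-p^2d(\tau_0^2-\tau^2).
$$

*(ii) The zero-shot ESS.* The matrix $W_n$ has rank $\min(n,d)$ almost surely. As $\tau_0\to\infty$, bounded convergence gives

$$
R^{\rm base}(n)/\tau_0^2=\mathbb E\operatorname{tr}(I+\tau_0^2W_n)^{-1}\longrightarrow\max(d-n,0).
$$

By interpolation, $R^{\rm base}(t)/\tau_0^2\to d-t$ for all $t\in[0,d]$. By (i), $R^{\rm desc}(0)/\tau_0^2\to d-p^2d$. For each small $\varepsilon>0$, the baseline curve is therefore eventually above $R^{\rm desc}(0)$ at $p^2d-\varepsilon$ and below it at $p^2d+\varepsilon$. The crossing lies between these points.

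*(iii) The large-sample ESS.* The description is side information with $M=m$, $h=Zcm$, and $B=Z(c-c_0)I$. Thus $U=ZA$. Since $A$ is a function of $(m,w)$, the score is $V=\pi_\infty A$. Proposition 2 gives

$$
d\lim_{n\to\infty}\mathrm{ESS}_n=\mathbb E\big[\pi_\infty^2\|A\|^2\big]=\mathbb E\big[\pi_\infty\|A\|^2\big]-C_d=\mathbb E\big[Z\|A\|^2\big]-C_d .
$$

Given $Z=1$, the vector $A=c_0m-(c-c_0)(w-m)$ is a sum of two independent centered Gaussians. Each coordinate has variance

$$
c_0^2\Big(\frac1{c_0}-\frac1c\Big)+\frac{(c-c_0)^2}{c}=c-c_0 . \tag{4}
$$

So $\mathbb E[Z\|A\|^2]=pd(c-c_0)$, which is the stated formula for the limit.

Both components of the prior have positive density and positive weight, so $0<\pi_\infty<1$. Since $c>c_0$, Equation (4) shows that $A\ne0$ with positive probability. Hence $\mathbb E[\pi_\infty^2\|A\|^2]>0$ and $C_d>0$, which are the two strict inequalities. ∎

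### A.3 Other Descriptions and Inputs

**Proof of Proposition 4.**

*(i)* Let $P$ project onto the first $k$ coordinates. Take $M=m$, a constant hidden variable, $h=cPm$, and $B=(c-c_0)P$. Then $V=U=PA$, and (4) gives $\mathbb E\|V\|^2=k(c-c_0)$. Apply Proposition 2.

*(ii)* Here $R^{\rm desc}(0)/\tau_0^2=d-k+k\tau^2/\tau_0^2\to d-k$. For $0<k<d$, the proof of Theorem 3(ii) applies with $k$ in place of $p^2d$. For $k=0$, we have $R^{\rm desc}(0)=R^{\rm base}(0)$, so the crossing is $0$.

*(iii)* Let $n\ge d+1$, and consider the $n\times d$ matrix with rows $x_i^\top$. The number $1/(W_n^{-1})_{jj}$ is the squared distance from its $j$th column to the span of the other columns, so it has law $\chi^2_{n-d+1}$. As $\tau_0\to\infty$, monotone convergence gives

$$
R^{\rm base}(n)\longrightarrow\mathbb E\operatorname{tr}W_n^{-1}=\frac d{n-d-1},
$$

where $d/0=\infty$. At $n=c+d$, $c+d+1$, and $c+d+2$, this limit is respectively greater than, equal to, and less than $R^{\rm desc}(0)=d/c$. For each $\varepsilon\in(0,1)$, the interpolated curve is therefore eventually above $d/c$ at $c+d+1-\varepsilon$ and below it at $c+d+1+\varepsilon$. ∎

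**Proof of Proposition 5.**

*(i)* Take $M=m$, $Z=(Z_1,\dots,Z_d)$, $h_j=cZ_jm_j$, and $B=(c-c_0)\operatorname{diag}(Z_1,\dots,Z_d)$. Independence across coordinates gives $V_j=P(Z_j=1\mid m_j,w_j)\,A_j$. The calculation in Theorem 3(iii), in dimension one, gives $\mathbb EV_j^2=p(c-c_0)-C_1$. Sum over $j$ and apply Proposition 2.

*(ii)* Appendix A.1 uses more about the input distribution than $\mathbb E[xx^\top]=I$ only to show that $P(G_n^c)$ is exponentially small. To restore this bound, choose $K$ so that $T_i=x_ix_i^\top\mathbf 1\{\|x_i\|\le K\}$ satisfies $\mathbb ET_i\succeq\frac34I$. We have $W_n\succeq\sum_{i\le n}T_i$. If $G_n$ fails, some entry of $n^{-1}\sum_{i\le n}T_i$ must therefore differ from its mean by more than $1/(4d)$. The entries of $T_i$ are bounded, so Chernoff's bound applies. ∎
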